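\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{ex}[thm]{Example}

\newcommand{\sC}{\mathcal{C}}
\newcommand{\Th}{\mathrm{Th}_2}
\DeclareMathOperator{\Ldim}{Ldim}

\title[Query Learning and the Analytical Hierarchy]{Query Learning, Littlestone Dimension, and the Analytical Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the degrees of index sets for exact learning from membership and proper equivalence queries. Learners are deterministic but need not be computable. A concept class is a $\Pi^0_1$ family of closed subsets of Cantor space with an integer parameter and a real parameter. Learnability with boundedly many queries, or with polynomially many, is $m$-complete $\Pi^1_2$. Learnability with a given number of queries is $m$-equivalent to true second-order arithmetic, and learnability with linearly many is $m$-equivalent to the double jump of that theory. The hardness survives a nearly quadratic gap. Thus the known estimate of query complexity by Littlestone dimension and certificate size, which is accurate up to a square, has the best exponent of any dimension definable in second-order arithmetic. We also give a computable sequence of classes that is learnable with linearly many queries if and only if Projective Determinacy holds.
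\end{abstract}

\maketitle

\section{Introduction}

The degree of an index set measures how hard it is to recognize a property, and a lower bound on this degree limits every possible criterion for the property. Such degrees are known for two of the three classical models of learning. For several versions of Gold's identification in the limit, Beros \cite{Beros} found index sets complete at the levels $\Sigma^0_3$ through $\Sigma^0_5$. In Valiant's PAC model, statistical learnability amounts to finite VC dimension, and the answer is as follows.

\begin{thm}[Calvert \cite{Calvert}]
Within the indices for effective classes of $\Pi^0_1$ subsets of $2^\omega$, those for classes of finite VC dimension form an $m$-complete $\Sigma^0_3$ set.
\end{thm}

Related results for classes on $\omega$ appear in \cite{Schaefer,Caro,Sterkenburg}. We treat the third model, Angluin's learning from queries. Calvert restricted the form of his classes partly to keep set theory out of the problem. We shall see that in Angluin's model, once real parameters are allowed, the problem contains all of second-order arithmetic, even for classes with $\Pi^0_1$ presentations.

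\subsection{Query Learning}

We work in ZFC and identify sets with their characteristic functions.

\begin{dfn}[Angluin \cite{Ang87,Ang88}]
Let $\sC$ be a class of subsets of $X$, called \emph{concepts}, and let $c\in\sC$ be an unknown \emph{target}.
\begin{enumerate}
\item A \emph{membership query} is a point $x\in X$. Its answer is $c(x)$.
\item An \emph{equivalence query} is a concept $g\in\sC$. Its answer is ``yes'' if $g=c$. Otherwise it is a \emph{counterexample}, a point of $g\triangle c$ chosen by an adversarial teacher.
\item A \emph{learner} is any function that chooses the next query from the previous answers.
\item $Q(\sC)$ is the least $q$ such that some learner hears ``yes'' within $q$ queries, whatever the target and the counterexamples. If there is no such $q$, then $Q(\sC)=\infty$.
\end{enumerate}
\end{dfn}

Thus learners are deterministic, and equivalence queries are \emph{proper}, meaning that they belong to $\sC$. One usually studies a sequence $(\sC_N)_{N\geq1}$, where $N$ is a measure of size. We say that the sequence is \emph{learnable with $O(N^k)$ queries} if there is a constant $a$ with $Q(\sC_N)\leq aN^k$ for all $N$. It is \emph{polynomially learnable} if this holds for some $k$.

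\subsection{The Littlestone Dimension and Certificates}

A complete binary tree with points of $X$ at its internal nodes is \emph{shattered} by $\sC$ if each branch, read as a labeling of the points on it, agrees with some concept. The \emph{Littlestone dimension} $\Ldim(\sC)$ is the supremum of the depths of shattered trees \cite{Littlestone}, with $\Ldim(\emptyset)=-1$. A \emph{certificate} for a set $A\notin\sC$ is a finite set of points on which no concept agrees with $A$.

These two notions govern $Q$. For finite classes, the role of certificates was found by Heged\H{u}s \cite{Hegedus} and by Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins \cite{HPRW}; see also \cite{BCGS}. Chase and Freitag \cite{CF} treated arbitrary classes. Up to constant factors, $Q$ is at most the product of the Littlestone dimension and the certificate size, and is at least each of the two. The lower bound by Littlestone dimension is due to Auer and Long \cite{AL}. In Section~\ref{sec:upper} we put these bounds in the form
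\begin{equation}\label{eq:square}
D(\sC)/3\leq Q(\sC)\leq D(\sC)^2+1
\end{equation}
for nonempty $\sC$, where the relation $D\leq d$ is $\Pi^1_2$ on our classes.

VC dimension determines PAC sample complexity up to a constant factor, so it is natural to look for a dimension that removes the square from \eqref{eq:square}. Our index set computation shows that no dimension definable in second-order arithmetic even lowers the exponent.

\subsection{The Degrees}

Let $\Th$ be the set of true sentences of second-order arithmetic. Let $\sC_e$ be the parametrized class with index $e$, as in Definition~\ref{dfn:class}.

\begin{thm}\label{thm:main}
For parametrized classes and computable sequences of them, the following hold.
\begin{enumerate}
\item The set $\{e:Q(\sC_e)<\infty\}$ and the index set of polynomially learnable sequences are $m$-complete $\Pi^1_2$.
\item The set $\{(e,q):Q(\sC_e)\leq q\}$ is $m$-equivalent to $\Th$.
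\item For each integer $k\geq1$, the index set of sequences learnable with $O(N^k)$ queries is $m$-complete $\Sigma^0_2$ relative to $\Th$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:dim}
Let $0<\epsilon\leq1$ and $a\geq1$. No function $\Delta:\omega\to\omega\cup\{\infty\}$ definable without parameters in second-order arithmetic satisfies
\[
\Delta(e)/a\leq Q(\sC_e)\leq a\,\Delta(e)^{2-\epsilon}
\]
for all $e$ with $0<Q(\sC_e)<\infty$.
\end{thm}

Projective Determinacy (PD) fails in the constructible universe, and holds if there are infinitely many Woodin cardinals \cite{MS}.

\begin{thm}\label{thm:pd}
There is a computable sequence $(\sC_N)$ of parametrized classes for which ZFC proves the following. If PD holds, then $Q(\sC_N)\leq N$ for all $N$. If PD fails, then $Q(\sC_N)\geq N^{2-o(1)}$.
\end{thm}

For Calvert's original classes, which have no real parameter, we obtain the same gap with first-order arithmetic in place of $\Th$ (Theorem~\ref{thm:countable}).

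Independence from ZFC was first found in learning theory by Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff \cite{BHMSY}, who used it to exclude dimensions of finite character for their model. Later examples include \cite{HY,BMM}. Those results turn on cardinal arithmetic. Theorem~\ref{thm:dim} allows a dimension to use any number of quantifiers over the reals, and Theorem~\ref{thm:pd} gives a learnability statement with large cardinal strength. All three theorems rest on one combinatorial construction, Theorem~\ref{thm:game}, which turns a game of finite length into a concept class.

\section{Concept Classes with Real Parameters}

As in \cite{Calvert}, the instance space is $2^\omega$ and concepts are closed sets. We let a concept depend on a real number as well as an integer.

\begin{dfn}\label{dfn:class}
A \emph{parametrized class} is given by a uniformly $\Pi^0_1$ sequence of sets $P_m\subseteq2^\omega$ and $R_m\subseteq2^\omega\times2^\omega$, for $m\in\omega$. Its concepts are the sets
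\[
\{x:(\theta,x)\in R_m\}\qquad(m\in\omega,\ \theta\in P_m).
\]
An \emph{index} for the class is an index for an enumeration of basic open sets making up the complements of the $P_m$ and the $R_m$. A \emph{computable sequence} of classes, and an index for it, are defined in the same way, uniformly in $N$.
\end{dfn}

Every natural number is an index, so recognizing indices adds nothing to the degrees we compute.

\begin{ex}
Every effective concept class in the sense of \cite{Calvert} is a parametrized class, with $P_m=2^\omega$ and $R_m$ independent of $\theta$.
\end{ex}

\begin{ex}
Code points of $[0,1]^d$ and bounded vectors of coefficients by binary expansions. Then the closed half-spaces with arbitrary real coefficients form a parametrized class, as do the intersections of any fixed number of them.
\end{ex}

A \emph{sample} is a finite set $\sigma$ of labeled points $(x,b)$, with $b\in\{0,1\}$. Let $V_\sigma$ be the set of concepts agreeing with $\sigma$, and put $\ell(\sigma)=\Ldim(V_\sigma)$.

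By compactness, the projection of a $\Pi^0_1$ relation along $2^\omega$ is uniformly $\Pi^0_1$. The same therefore holds for $\Sigma^0_2$ relations.

\begin{lem}\label{lem:sigma2}
For a parametrized class, the condition $\ell(\sigma)\geq k$ is $\Sigma^0_2$ in the points of $\sigma$, uniformly in the labels, in $k$, and in the index.
\end{lem}

\begin{proof}
The condition says that there are $2^k-1$ points and $2^k$ pairs $(m,\theta)$ satisfying a finite conjunction of $\Pi^0_1$ and $\Sigma^0_1$ conditions.
\end{proof}

The same argument shows that finite VC dimension is still $\Sigma^0_3$ for parametrized classes. Real parameters alone do not raise the degree found by Calvert.

\section{Bounding the Degrees of the Index Sets}\label{sec:upper}

\begin{prob}
For each of the bounds on $Q$ in Theorem~\ref{thm:main}, what is the $m$-degree of the set of indices that meet it?
\end{prob}

This section gives the upper bounds, and the next shows that they are attained.

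Each answer other than ``yes'' supplies one labeled point. A counterexample $x$ to $g$ supplies $(x,1-g(x))$. If $A\subseteq X$ is not a concept, the teacher can \emph{answer according to $A$}, replying $A(x)$ to a membership query $x$ and giving a point of $g\triangle A$ in reply to an equivalence query $g$. The labeled points then agree with $A$. However the teacher chooses its answers, if $q$ answers supply a sample $\sigma$ with $V_\sigma\neq\emptyset$, then the learner has failed to learn some target in $q$ queries.

\begin{prop}\label{prop:upper}
We have $\{(e,q):Q(\sC_e)\leq q\}\leq_m\Th$. Learnability with $O(N^k)$ queries is $\Sigma^0_2$ relative to $\Th$.
\end{prop}

\begin{proof}
Let $F_0(\sigma)$ say that $V_\sigma=\emptyset$, and let $F_{q+1}(\sigma)$ be
\[
\exists x\,\forall b\ F_q(\sigma\cup\{(x,b)\})\quad\vee\quad
\exists g\in\sC_e\,\forall x\ F_q(\sigma\cup\{(x,1-g(x))\}).
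\]
By induction and the axiom of choice, $F_q(\sigma)$ holds if and only if some learner succeeds within $q$ queries on all targets in $V_\sigma$. A quantifier over $\sC_e$ is a quantifier over $(m,\theta)$. So $F_q(\emptyset)$ is a sentence of second-order arithmetic computable from $(e,q)$. The second assertion follows by prefixing $\exists a\,\forall N$.
\end{proof}

The usual certificate size quantifies over all subsets of $X$. We use a version that mentions only the sets a learner needs. Suppose $\Ldim(\sC)<\infty$ and $V_\sigma\neq\emptyset$. For $b\in\{0,1\}$, put
\[
A^b_\sigma=\{x:\ell(\sigma\cup\{(x,b)\})\geq\ell(\sigma)\}.
\]
These two sets are disjoint, since a common point would be the root of a tree of depth $\ell(\sigma)+1$ shattered by $V_\sigma$.

\begin{dfn}\label{dfn:D}
Let $D(\sC)$ be the least $d\geq1$ such that $\Ldim(\sC)\leq d$ and every sample $\sigma$ with $V_\sigma\neq\emptyset$ satisfies at least one of the following.
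\begin{enumerate}
\item[(a)] Some point lies in neither $A^0_\sigma$ nor $A^1_\sigma$.
\item[(b)] Some concept contains $A^1_\sigma$ and is disjoint from $A^0_\sigma$.
\item[(c)] There is a sample $\rho$ of size at most $d$ with $V_\rho=\emptyset$, such that $x\in A^b_\sigma$ for all $(x,b)\in\rho$.
\end{enumerate}
If there is no such $d$, let $D(\sC)=\infty$.
\end{dfn}

The next proof uses the arguments of \cite{AL} and \cite{CF}, adapted to this definition.

\begin{prop}\label{prop:square}
Every nonempty class $\sC$ satisfies \eqref{eq:square}.
\end{prop}

\begin{proof}
Let $D(\sC)=d<\infty$, and let $\sigma$ be the sample supplied so far. In case (a), query the point given there. Either answer lowers $\ell$. Otherwise $A^0_\sigma$ and $A^1_\sigma$ partition $X$, and any labeled point that disagrees with $A^1_\sigma$ lowers $\ell$. In case (b), ask the equivalence query $A^1_\sigma$. In case (c), query the points of $\rho$; the target disagrees with $A^1_\sigma$ at one of them. Since $\ell$ can fall at most $d$ times, $Q(\sC)\leq d^2+1$.

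Conversely, fix a learner that uses at most $q$ queries. We build from it a procedure that predicts the label of each point presented and is then told the true label. Keep weighted copies of the learner, beginning with one of weight $1$. When a copy asks a membership query, replace it by two copies of half the weight, one for each answer. Discard any copy that has received $q$ answers. Each remaining copy is then waiting on an equivalence query, and we predict by the weighted majority of these queries.

After a mistake at $x$, give $x$ as a counterexample to each copy that was wrong at $x$, and halve its weight. This multiplies the total weight by at most $3/4$. The copy that has received only true answers is never discarded, and has weight at least $2^{-q}$. So there are at most $q/\log_2(4/3)\leq3q$ mistakes. A shattered tree of depth $k$ can be used to force $k$ mistakes, and hence $\Ldim(\sC)\leq3q$.

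If (a) and (b) fail for $\sigma$, then $A^1_\sigma$ is not a concept and $A^0_\sigma$ is its complement. Answering $q$ queries according to $A^1_\sigma$ supplies a sample as in (c). Thus $D(\sC)\leq3q$.
\end{proof}

\begin{prop}\label{prop:pi12}
The relation $D(\sC_e)\leq d$ is $\Pi^1_2$. So are the condition $Q(\sC_e)<\infty$ and polynomial learnability.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:sigma2}, the conditions $\Ldim(\sC_e)\leq d$ and $\ell(\sigma)=k$ are arithmetical. When $\ell(\sigma)=k$, the sets $A^b_\sigma$ are $\Sigma^0_2$ in $\sigma$, uniformly in $k$. Hence (a) and (c) are $\Sigma^1_1$. For the concept $g$ with parameters $(m,\theta)$, the statement
\[
\exists x\,[(x\in A^1_\sigma\wedge x\notin g)\vee(x\in A^0_\sigma\wedge x\in g)]
\]
is $\Sigma^0_2$ by compactness, so (b) is also $\Sigma^1_1$. Quantifying over $\sigma$ and $k$ gives a $\Pi^1_2$ condition. The other two assertions follow from \eqref{eq:square}, because $\Pi^1_2$ is closed under number quantifiers.
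\end{proof}

\section{Sharpness of the Bounds}

We use the standard normal forms for formulas with set quantifiers \cite[Chapter 16]{Rogers}. Every $\Sigma^1_1$ formula is effectively equivalent to one of the form $\exists b\in2^\omega\,\psi$, with $\psi$ a $\Pi^0_2$ formula. After adding vacuous quantifiers, every sentence of second-order arithmetic is effectively equivalent to one of the form
\begin{equation}\label{eq:normal}
\exists a_1\,\forall b_1\cdots\exists a_n\,\forall b_n\ \psi(a_1,b_1,\dots,a_n,b_n),
\end{equation}
where the variables range over $2^\omega$ and $\psi$ is $\Pi^0_2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Only hardness remains. Consider a $\Pi^1_2$ sentence $\forall a\,\exists b\,\psi(a,b)$, with $\psi$ a $\Pi^0_2$ formula. There is a set $S_{a,b}\subseteq\omega$, containing $0$ and uniformly computable from $(a,b)$, which is infinite if and only if $\psi(a,b)$ holds. Regard $2^\omega\times(\omega\cup\{\infty\})$ as a $\Pi^0_1$ subset of $2^\omega$, coding $s$ by $0^s1^\omega$ and $\infty$ by $0^\omega$. Take as concepts the empty set, all the sets $\{(a,\infty),(a,s)\}$ with $s\in\omega$, and all the sets
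\[
c_{a,b}=\{(a,\infty)\}\cup\{(a,s):s\text{ is the largest element of }S_{a,b}\}.
\]
This is a parametrized class. The singleton $\{(a,\infty)\}$ is a concept if and only if $\exists b\,\psi(a,b)$.

If the sentence is true, three equivalence queries suffice. A counterexample to $\emptyset$ reveals $a$, and a counterexample to $\{(a,\infty)\}$ then reveals the target. If the sentence is false, some $\{(a,\infty)\}$ is not a concept, although it agrees with a concept on each finite set. Answering according to it shows that $Q=\infty$. Constant sequences give the result for polynomial learnability.
\end{proof}

\subsection{From Games to Concept Classes}

Let $M$ be a nonempty set, let $n\geq1$, and let $W\subseteq M^{2n}$. In the game $G(W)$, players I and II alternately choose $a_1,b_1,\dots,a_n,b_n\in M$, and I wins if this play belongs to $W$. Since the game has finite length, one of the players has a winning strategy.

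\begin{thm}\label{thm:game}
Let $h\geq1$ and $K=2^h$. The class $\sC(W,h)$ defined below has finite $Q$, and the following hold.
\begin{enumerate}
\item If I has a winning strategy in $G(W)$, then $Q(\sC(W,h))\leq20nhK$.
\item If II has a winning strategy in $G(W)$, then $Q(\sC(W,h))>K(K-1)$.
\end{enumerate}
\end{thm}

The idea is as follows. A target has up to $K$ stages. Each stage has a lock with $K$ possible values, which the learner must find before an equivalence query can force out the next stage. Each dyadic block of stages has a password that makes all its locks easy to read. The learner can search for the password by using a sequence of moves of player I. The teacher can defeat this search, but must then publish a reply for player II when the block ends. A winning strategy for I limits how often this can happen.

We now give the definitions. Put $[K]=\{0,\dots,K-1\}$. A \emph{block} is an interval $\{i2^r,\dots,(i+1)2^r-1\}$ contained in $[K]$. The $2K-1$ blocks form a binary tree under inclusion, and each $j\in[K]$ lies in $h+1$ of them. A \emph{challenge} is an element of $\Pi=M\cup M^2\cup\dots\cup M^n$. A set $T\subseteq\Pi\times M$ is \emph{sound} if there is no play $(a_1,b_1,\dots,a_n,b_n)\in W$ such that $((a_1,\dots,a_i),b_i)\in T$ for all $i\leq n$.

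\begin{dfn}
A \emph{history} of length $J\in[K]$ is a sequence of $J$ records, numbered from $0$. Record $j$ consists of
\begin{enumerate}
\item a natural number, its \emph{serial number};
\item a \emph{lock} $s_j\in[K]$;
\item for each block $I$ with $\max I=j$, a \emph{password} $(t_I,u_I)\in[K]^2$ and a finite list $T_I$ of pairs in $\Pi\times M$.
\end{enumerate}
We write $E_I$ for the list of first coordinates of $T_I$. The blocks with $\max I<J$ are \emph{finished}, and the blocks containing $J$ are \emph{current}.
\end{dfn}

\begin{dfn}
A \emph{description} consists of a history $p$, of some length $J$, a further lock $s_J\in[K]$, and a triple $(t_I,u_I,E_I)$ for each current block $I$. In such a triple, $t_I,u_I\in[K]\cup\{*\}$ and $E_I$ is a finite list of challenges. If $t_I=*$, we require that $u_I=*$ and that $E_I$ be empty, and we call the triple \emph{blank}. There are two further requirements.
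\begin{enumerate}
\item The pairs occurring in the lists $T_I$ of $p$ together form a sound set.
\item The lists $E_I$, over all finished and current blocks, have total length at most $K$.
\end{enumerate}
\end{dfn}

The instance space has five disjoint kinds of points, listed in the table below. Each point carries a history $v$, its \emph{tag}. In the table, $j$ is the length of $v$, $I$ is a block, $s,t,u\in[K]$, $\pi\in\Pi$, and $r<h$.

A description with history $p$ defines a concept as follows. Points whose tag is not an initial segment of $p$ are excluded. When $v$ is an initial segment of $p$, possibly $p$ itself, membership is given by the last column.

\begin{center}
\begin{tabular}{lll}
kind & point & belongs to the concept\\ \hline
marker & $(v)$ & always\\
lock point & $(v,s)$ & iff $s=s_j$\\
probe & $(v,I,t,\pi)$, $\min I=j$ & iff $t\neq t_I$ or $\pi\in E_I$\\
key & $(v,I,t,u)$, $\min I=j$ & iff $(t,u)=(t_I,u_I)$\\
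hint & $(v,I,t,u,r)$, $j\in I$ & iff $(t,u)=(t_I,u_I)$ and bit $r$ of $s_j$ is $1$
\end{tabular}
\end{center}

Let $\sC(W,h)$ be the class of all concepts defined by descriptions. We say that a probe, key or hint \emph{concerns} its block $I$ and lies in \emph{column} $t$. Theorem~\ref{thm:game} follows from the next three lemmas.

\begin{lem}\label{lem:teacher}
If II has a winning strategy, then $Q(\sC(W,h))>K(K-1)$.
\end{lem}

\begin{proof}
Write the strategy as a function $\tau:\Pi\to M$ of the moves of I. Every subset of its graph is sound.

For a history $p$ of length $j$, let $A_p$ be the set defined by the table when all current triples are blank and no lock point with tag $p$ is included. No value of $s_j$ is needed for this, since blank triples exclude all hints with tag $p$. The set $A_p$ is not a concept, because a concept containing the marker $(p)$ also contains a lock point with tag $p$.

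Fix a learner. The teacher acts in stages $j=0,\dots,K-1$. At stage $j$ it holds a history $p$ of length $j$, and answers $K-1$ queries according to $A_p$. Let $S$ denote the set of points labeled so far, so that always $|S|\leq K(K-1)$. We maintain two conditions at the start of each stage: all labels given so far agree with $A_p$, and no point of $S$ has tag $p$. Both hold at stage $0$.

At the end of stage $j$, at most $K-1$ points of $S$ have tag $p$. Choose $s_j$ with $(p,s_j)\notin S$. If $j<K-1$, complete record $j$ as follows. For each block $I$ with $\max I=j$, let $S_I$ be the set of points now in $S$ that concern $I$.
\begin{itemize}
\item Choose a column $t_I$ containing at most $|S_I|/K\leq K-1$ points of $S_I$.
\item Choose $u_I$ different from the coordinate $u$ of every key and hint of $S_I$ in column $t_I$.
\item Let $T_I$ list the pairs $(\pi,\tau(\pi))$, where $\pi$ ranges over the challenges of the probes of $S_I$ in column $t_I$.
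\end{itemize}
Finally, choose the serial number so that the extended history $p'$ is not the tag of any point of $S$.

The sets $A_p$ and $A_{p'}$ can differ only at points with tag $p'$, at the lock point $(p,s_j)$, and at points concerning a newly finished block $I$. In the last case, the point is either a key or hint with coordinates $(t_I,u_I)$, or a probe in column $t_I$ whose challenge is not in $E_I$. None of these points lies in $S$. So both conditions hold at the next stage.

At the end of stage $K-1$, take the history $p$, the lock $s_{K-1}$, and blank current triples. The listed pairs lie in the graph of $\tau$. The sets $S_I$ are pairwise disjoint, so the lists have total length at most $\sum_I|S_I|/K\leq K-1$. We therefore have a description. Its concept is $A_p\cup\{(p,s_{K-1})\}$, which agrees with all $K(K-1)$ answers. None of these answers was ``yes.''
\end{proof}

For the upper bounds, fix a description of the target, with history $p$. We write $s_j,t_I,u_I,E_I$ for its data.

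\begin{lem}\label{lem:skeleton}
There is a learner that keeps an increasing initial segment $v$ of $p$, asks at most $6K$ equivalence queries, and otherwise needs only to find the lock $s_{|v|}$ once for each value of $v$. In particular, $Q(\sC(W,h))\leq K^2+6K$.
\end{lem}

\begin{proof}
Initially $v$ is empty. Let $j=|v|$. For each block $I$ containing $j$, the learner also keeps a triple $(t'_I,u'_I,E'_I)$, which is blank when $I$ first becomes current. At all times $t'_I\in\{*,t_I\}$, $u'_I\in\{*,u_I\}$, and $E'_I$ lists distinct members of $E_I$. The history $v$, the lock $s_j$ and these triples form a description, since both requirements are inherited from the target. Having found $s_j$, the learner submits the corresponding concept $g$.

Let $x$ be a counterexample. If its tag is not an initial segment of $v$, then $x\notin g$, so $x$ belongs to the target. Its tag is then a longer initial segment of $p$, and the learner takes it as the new $v$.

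Suppose that the tag is an initial segment of $v$. For such tags, $g$ agrees with the target on markers, on lock points, and on points concerning blocks finished in $v$. So $x$ concerns a block $I$ containing $j$. There are three cases.
\begin{enumerate}
\item $x$ is a probe and $t'_I=*$. Then $x\in g$, so $x$ is not in the target, and its column is $t_I$.
\item $x$ is a probe and $t'_I\neq*$. Then its challenge is in $E_I$ but not in $E'_I$.
\item $x$ is a key or a hint. Then $u'_I=*$, and $x$ belongs to the target and displays $(t_I,u_I)$.
\end{enumerate}
In each case the learner adds the new information to its triple for $I$ and submits the resulting concept.

The segment $v$ grows at most $K-1$ times. Cases (1) and (3) occur at most once each per block, and case (2) occurs at most $K$ times in all. So there are at most $(K-1)+2(2K-1)+K<6K$ counterexamples. Each lock can be found by querying the $K$ lock points with tag $v$, which gives the last assertion.
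\end{proof}

\begin{lem}\label{lem:learner}
If I has a winning strategy, then $Q(\sC(W,h))\leq20nhK$.
\end{lem}

\begin{proof}
We give the learner of Lemma~\ref{lem:skeleton} a faster way to find the locks.

The learner keeps a position $(a_1,b_1,\dots,a_i)$ in which I has followed the winning strategy, starting with $(a_1)$. Its \emph{active challenge} is $\pi=(a_1,\dots,a_i)$. Whenever some list in $v$ contains a pair $(\pi,b)$, the learner sets $b_i=b$, obtains $a_{i+1}$ from the strategy, and repeats this check. Such a pair cannot occur when $i=n$, since the completed play would lie in $W$ and contradict soundness. Thus at most $n$ challenges are ever active. Moreover, when the learner searches for a lock, no list in $v$ contains a pair whose first coordinate is the active challenge.

Let $j=|v|$, let $I$ be a block containing $j$, and let $w$ be the initial segment of $v$ of length $\min I$. To \emph{try} $I$, the learner queries the $K$ probes $(w,I,t,\pi)$, where $\pi$ is active. If one of them is negative, its column is $t_I$, and the learner queries the $K$ keys $(w,I,t_I,u)$. The block \emph{succeeds} if this produces a positive key, and hence the password. Otherwise it \emph{fails}. A trial costs at most $2K$ queries.

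To find $s_j$, the learner goes through the blocks containing $j$ from largest to smallest. It tries each one that has never been tried, and stops at the first that has succeeded, now or earlier. If it stops at $I$, it reads $s_j$ from the $h$ hints $(v,I,t_I,u_I,r)$. If all these blocks have failed, it queries the $K$ lock points.

We claim that the blocks that fail with a given challenge $\pi$ have a common element. Consider the last trial made with $\pi$, and let $v$ and $j$ have their values at that time. Suppose that $I$ failed with $\pi$ and that $j\notin I$. Then $I$ is finished in $v$, so $(t_I,u_I)\in[K]^2$. If $\pi$ were not in $E_I$, the probe in column $t_I$ would have been negative and the trial would have succeeded. Hence $T_I$ contains a pair $(\pi,b)$. This is impossible while $\pi$ is active, and the claim follows.

By the claim, at most $h+1$ blocks fail with each challenge, and at most one of them is a singleton. So at most $n(h+1)$ blocks fail in all, and the lock points are searched at most $n$ times. Every block that is tried is the root or a child of a failed block, so there are at most $2n(h+1)+1$ trials. Adding the equivalence queries, hints, trials and searches of lock points, we obtain at most
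\[
6K+hK+2K\bigl(2n(h+1)+1\bigr)+nK\leq20nhK
\]
queries.
\end{proof}

\subsection{Coding Second-Order Arithmetic}

\begin{lem}\label{lem:code}
From a sentence $\varphi$ of second-order arithmetic one can compute $n\geq1$, and from $\varphi$ and $h\geq1$ one can compute an index $e(\varphi,h)$, with the following properties. The number $Q(\sC_{e(\varphi,h)})$ is finite. It is at most $20nh2^h$ if $\varphi$ is true, and greater than $2^h(2^h-1)$ if $\varphi$ is false.
\end{lem}

\begin{proof}
Put $\varphi$ in the form \eqref{eq:normal}, let $M=2^\omega$, and let $W$ be the $\Pi^0_2$ set defined by $\psi$. Then I has a winning strategy if and only if $\varphi$ is true. By Theorem~\ref{thm:game}, it suffices to present $\sC(W,h)$ as a parametrized class, uniformly.

The \emph{shape} of a point or description is the finite object left when its entries from $M$ are erased. Number the shapes of points computably. Send a point with shape number $k$ and entries $z_1,\dots,z_d$ to $0^k1$ followed by $z_1\oplus\dots\oplus z_d$, or by $0^\omega$ if $d=0$. This embeds the instance space in $2^\omega$. Points outside the image belong to no concept, and do not affect $Q$.

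Now fix a shape of descriptions, and code the entries by $\theta\in2^\omega$. The bound on the lengths of the lists depends only on the shape. By the table, the concept is a union of finitely many sets, and the shape determines how each is defined. Each requires that $x$ have a given shape and that certain entries of $x$ equal certain entries of $\theta$. So membership is a $\Pi^0_1$ relation of $(\theta,x)$.

Soundness is a finite conjunction, taken over the choices of $n$ listed pairs whose challenges have lengths $1,\dots,n$. Each conjunct says that these challenges do not extend one another, or that the resulting play is not in $W$. Hence the admissible $\theta$ form a $\Sigma^0_2$ set, which is a computable union of $\Pi^0_1$ sets. Let $m$ run over the shapes and the terms of these unions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and (3)]
Proposition~\ref{prop:upper} gives the upper bounds. For (2), given $\varphi$, choose $h$ with $2^h-1\geq20nh$. Then $\varphi$ is true if and only if $Q(\sC_{e(\varphi,h)})\leq20nh2^h$.

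For (3), let $S$ be $\Sigma^0_2$ relative to $\Th$. From $i$ one can compute an enumeration procedure with oracle $\Th$ that lists a finite set if and only if $i\in S$. Its first $j$ steps depend on a finite part of the oracle whose extent is computable from $j$. So the statement that no new element appears at step $j$ is a Boolean combination of finitely many sentences. Call this combination $\varphi_j$. Then $i\in S$ if and only if all but finitely many $\varphi_j$ are true.

Let $n_j$ be the number attached to $\varphi_j$ by Lemma~\ref{lem:code}. Successively choose $h_j$ so large that the numbers
\[
N_j=\bigl\lceil(20n_jh_j2^{h_j})^{1/k}\bigr\rceil
\]
increase strictly and satisfy $2^{h_j}(2^{h_j}-1)\geq jN_j^k$. Let the $N_j$th class of the sequence have index $e(\varphi_j,h_j)$, and let all other classes be $\{\emptyset\}$. The sequence is computable uniformly in $i$, and each of its classes has finite $Q$. The value at $N_j$ is at most $N_j^k$ if $\varphi_j$ is true, and exceeds $jN_j^k$ if $\varphi_j$ is false. So the sequence is learnable with $O(N^k)$ queries if and only if $i\in S$.
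\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Suppose that $\Delta$ is such a function. If $\varphi$ is true, then $\Delta(e(\varphi,h))\leq20anh2^h$ for all $h$. If $\varphi$ is false, then
\[
\Delta(e(\varphi,h))\geq\bigl(2^h(2^h-1)/a\bigr)^{1/(2-\epsilon)},
\]
which is not $O(h2^h)$. Therefore
\[
\varphi\in\Th\iff\exists c\,\forall h\geq1\ \ \Delta(e(\varphi,h))\leq ch2^h.
\]
This defines $\Th$ in second-order arithmetic, contrary to Tarski's theorem on the undefinability of truth.
\end{proof}

The proof relativizes to any real $z$, by applying it to sentences with parameter $z$. Thus, if arbitrary closed sets $P_m$ and $R_m$ are allowed and a class is coded by a real, no projective function of the code satisfies the inequalities of Theorem~\ref{thm:dim}. Properness is needed for this conclusion. When arbitrary sets are allowed as equivalence queries, the Littlestone dimension gives the query complexity up to a constant factor \cite{AL}.

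\begin{proof}[Proof of Theorem~\ref{thm:pd}]
For $j\geq1$, let $\varphi_j$ be the sentence asserting the determinacy of all $\boldsymbol{\Sigma}^1_j$ games on $\omega$. Let $n_j$ be the number attached to it by Lemma~\ref{lem:code}. If PD holds, every $\varphi_j$ is true. If PD fails, all but finitely many are false.

Given $N$, put $L=\lfloor\log_2N\rfloor$. Take the largest $j\leq L$ with $n_j\leq L$, and the largest $h\geq1$ with $20L^22^h\leq N$. Let the $N$th class have index $e(\varphi_j,h)$. For the finitely many $N$ at which one of these choices is impossible, use the class $\{\emptyset\}$.

Since $h\leq L$, PD implies that $Q(\sC_N)\leq20n_jh2^h\leq N$. As $N$ grows, $j$ tends to infinity and $2^h>N/(40L^2)$. So if PD fails, then $Q(\sC_N)>2^h(2^h-1)=N^{2-o(1)}$ for all large $N$.
\end{proof}

We end by returning to classes without real parameters.

\begin{thm}\label{thm:countable}
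For sentences of first-order arithmetic, Lemma~\ref{lem:code} holds with effective concept classes in the sense of \cite{Calvert}. Hence true first-order arithmetic is $m$-reducible to the relation $Q\leq q$ on those classes. No arithmetical function of their indices satisfies the inequalities of Theorem~\ref{thm:dim} on all such classes with finite $Q$.
\end{thm}

\begin{proof}
Write the sentence in the form \eqref{eq:normal} with variables ranging over $M=\omega$ and with $\psi$ computable. The points and the descriptions of $\sC(W,h)$ then form computable sets, and membership is decidable. Replace the $k$th point by the cylinder of extensions of $0^k1$, and add $0^\omega$ to every concept. Duplicating points, or adding a point common to all concepts, does not change $Q$.

The concepts are now closed and computably enumerated, and it is uniformly decidable whether a concept meets a given cylinder. So they form an effective concept class. The two consequences follow as in the proofs of Theorem~\ref{thm:main}(2) and Theorem~\ref{thm:dim}, using Tarski's theorem for first-order arithmetic.
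\end{proof}

\begin{thebibliography}{99}

\bibitem{Ang87}
D.~Angluin, \emph{Learning regular sets from queries and counterexamples}, Information and Computation \textbf{75} (1987), 87--106.

\bibitem{Ang88}
D.~Angluin, \emph{Queries and concept learning}, Machine Learning \textbf{2} (1988), 319--342.

\bibitem{AL}
P.~Auer and P.~M. Long, \emph{Structural results about on-line learning models with and without queries}, Machine Learning \textbf{36} (1999), 147--181.

\bibitem{BCGS}
J.~L. Balc\'azar, J.~Castro, D.~Guijarro, and H.~U. Simon, \emph{The consistency dimension and distribution-dependent learning from queries}, Theoretical Computer Science \textbf{288} (2002), 197--215.

\bibitem{BHMSY}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff, \emph{Learnability can be undecidable}, Nature Machine Intelligence \textbf{1} (2019), 44--48.

\bibitem{BMM}
S.~Ben-David, F.~Mansouri, and A.~Mehrotra, \emph{Deterministic proper positive-only learning is independent of ZFC}, preprint, 2026, arXiv:2611.29737.

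\bibitem{Beros}
A.~A. Beros, \emph{Learning theory in the arithmetic hierarchy}, Journal of Symbolic Logic \textbf{79} (2014), 908--927.

\bibitem{Calvert}
W.~Calvert, \emph{PAC learning, VC dimension, and the arithmetic hierarchy}, Archive for Mathematical Logic \textbf{54} (2015), 871--883.

\bibitem{Caro}
M.~C. Caro, \emph{From undecidability of non-triviality and finiteness to undecidability of learnability}, 2021, arXiv:2106.01382.

\bibitem{CF}
H.~Chase and J.~Freitag, \emph{Bounds in query learning}, Proceedings of the 33rd Conference on Learning Theory, 2020.

\bibitem{HY}
S.~Hanneke and L.~Yang, \emph{Bandit learnability can be undecidable}, Proceedings of the 36th Conference on Learning Theory, 2023.

\bibitem{Hegedus}
T.~Heged\H{u}s, \emph{Generalized teaching dimensions and the query complexity of learning}, Proceedings of the 8th Conference on Computational Learning Theory, 1995, pp.~108--117.

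\bibitem{HPRW}
L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins, \emph{How many queries are needed to learn?}, Journal of the ACM \textbf{43} (1996), 840--862.

\bibitem{Littlestone}
N.~Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Machine Learning \textbf{2} (1988), 285--318.

\bibitem{MS}
D.~A. Martin and J.~R. Steel, \emph{A proof of projective determinacy}, Journal of the American Mathematical Society \textbf{2} (1989), 71--125.

\bibitem{Rogers}
H.~Rogers, Jr., \emph{Theory of recursive functions and effective computability}, McGraw-Hill, 1967.

\bibitem{Schaefer}
M.~Schaefer, \emph{Deciding the Vapnik--\v{C}ervonenkis dimension is $\Sigma^p_3$-complete}, Journal of Computer and System Sciences \textbf{58} (1999), 177--182.

\bibitem{Sterkenburg}
T.~F. Sterkenburg, \emph{On characterizations of learnability with computable learners}, Proceedings of Machine Learning Research \textbf{178} (2022), 3365--3379.

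\end{thebibliography}

\end{document}
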